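\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\LARGE\bf Exponential Convergence of Disturbance Based Unified Control for Linearized Networks with Unknown Dynamics and Infeasible Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disturbance based unified control restores frequency and manages congestion with the help of a model of inertia, damping and turbines. An inaccurate turbine model can make it unstable. This paper gives a distributed control that uses none of these data and whose gains need only be positive. The network has arbitrary topology, lossless linearized flows and known line parameters. Actuators are exponentially stable with unit static gain, and may have any order and constant dead times. Limits are finite, and costs are strongly convex with Lipschitz derivatives. For every constant disturbance, feasible or not, and every admissible initial state, the system converges exponentially, at a rate that may depend on that state. The limit has the smallest possible frequency deviation, then the smallest violation of line and inter-area limits, and then the smallest cost. All controller variables converge to finite values.
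\end{abstract}

\section{INTRODUCTION}

After a disturbance a power system has to regain its nominal frequency, return line and inter-area flows to their limits, and do both at low cost. Unified control \cite{MZL}, \cite{ZMLB} assigns these tasks to one distributed primal-dual controller. It can lose stability when turbine and governor are modelled separately \cite{KCBL}.

Khamisov, Bialek and Dymarsky \cite{KBD} therefore drive the controller by an estimate of the disturbance. They state stability and convergence of the control for any linearized network with second order turbine-governors and quadratic costs. Their estimate needs the inertia, the damping and a turbine model, and Example \ref{ex} below shows that the stability statement fails if this model is poor. When the limits cannot all be met, they give priority to frequency through sufficiently separated bounds on the multipliers. The remaining violation is not characterized, and no rate is given.

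Other results relax some of these restrictions. For feasible load control without turbines, Chen, Zhao and Li \cite{CZL} prove exponential convergence when control and line limits are omitted, and convergence under small errors in the damping. High order turbines are admitted in \cite{KML}, which does not treat congestion. Feedback optimization, surveyed in \cite{DSDBD}, allows general stable plants if the controller is slow enough \cite{HBHD}, \cite{CDB}. This requirement has been removed under additional conditions on the plant and cost \cite{BD1}, \cite{BD2}, or by using a dynamic model \cite{YS}. Least violation solutions of infeasible problems, including prioritized ones, are studied for numerical algorithms with no plant in the loop \cite{CG}, \cite{YYY}, \cite{ACS}.

This paper keeps the network model and the control aims of \cite{KBD} and changes the controller. For constant disturbances, known line parameters, finite limits and smooth strongly convex costs, Theorem \ref{main} gives three improvements.
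\begin{enumerate}
\item Inertia, damping and actuator dynamics are unknown, and no bounds on them are needed. Any positive gains work for all exponentially stable linear actuators with unit static gain.
\item Feasibility is not assumed. The priorities (frequency, flows, cost) are met exactly, with bounded multipliers and no penalty constants.
\item Every trajectory converges exponentially with all limits present. No constraint qualification or strict complementarity is needed.
\end{enumerate}
We know of no earlier result with the first property for distributed frequency control with line limits, nor of one that combines the other two.

Several ingredients are known. Virtual phase angles come from \cite{MZL}, and leaky frequency integrators are analysed in \cite{W}. The optimization blocks use the step of Chambolle and Pock with diagonal scaling \cite{CP}, \cite{PC}, viewed as a proximal step as in \cite{HY}. Linear rates for such methods are commonly derived from Robinson's error bound \cite{R}, and decay that is first linear and then exponential is studied in \cite{CDGRB}. Reducing an integral gain adaptively is classical, see \cite{LT}. Weighting the adaptation to force exponential decay is an idea of Ilchmann and Owens \cite{IO}. The contribution here is the distributed interconnection and its global analysis.

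Section 2 describes the model and the aims. Section 3 explains the parts of the control. Section 4 states the control and the theorem and gives the proof. Section 5 concludes.

\section{The Power System Model}

\subsection{Notations}
The Euclidean norm is $|\cdot|$, the vector of ones is $\one$, and $t^\pm=\max\{\pm t,0\}$. For a box $X$, we write $[x]_X$ for the projection on $X$, $N_X$ for the normal cone, $h_X$ for the support function, and $\iota_X$ for the function equal to $0$ on $X$ and $+\infty$ elsewhere. Differential inequalities hold for almost all $t$. We use the fact that an absolutely continuous function has zero derivative almost everywhere on its zero set.

Positive constants $c$ and $K$ may change from line to line. They may depend on the plant, limits, costs, disturbance and the gains $k_i$ below. Unless stated otherwise, they do not depend on the initial state or on the adaptation gain $\gamma$.

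\subsection{Model description}
The network is a connected graph with $n$ buses and incidence matrix $C$. As in \cite{KBD},
\begin{equation}\label{net}
M\dot\omega=-D\omega-Cp+p^M+p^D,\qquad \dot p=BC^T\omega,\qquad p(0)\in\range BC^T.
\end{equation}
\begin{itemize}
\item $\omega$ and $p$ are the deviations of frequencies and line flows.
\item $p^D$ is an unknown constant disturbance.
\item $p^M$ is the power delivered by the actuators under the command $p^C$.
\item $B$ and $D$ are positive diagonal matrices. The matrix $M$ is diagonal, positive at generators and zero at loads.
\end{itemize}
In \cite{KBD} the transfer function from $p^C_i$ to $p^M_i$ is $1$ at loads and $(1+sT^M_i)^{-1}(1+sT^G_i)^{-1}$ at generators.

A constant command $x$ gives a steady frequency $\omega^s(x)$ and steady flows $p^s(x)\in\range BC^T$. They are uniquely determined by
\begin{equation}\label{ss}
\omega^s(x)=\frac{\one^T(x+p^D)}{\one^TD\one},\qquad Cp^s(x)=x+p^D-\omega^s(x)D\one.
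\end{equation}
Only the following property of the dynamics will be used.

\begin{assumption}\label{as}
There are $a,b>0$ such that, for every initial state and every Lipschitz command,
\begin{equation}\label{rho}
|\omega-\omega^s(p^C)\one|+|p-p^s(p^C)|\le\rho,\qquad \dot\rho=-b\rho+a|\dot p^C|,
\end{equation}
where $\rho(0)$ is finite and is determined by the initial state and $p^C(0)$.
\end{assumption}

The controller does not know $a$, $b$ or $\rho$.

\begin{lem}\label{plants}
Assumption \ref{as} holds for
\begin{enumerate}
\item every exponentially stable finite dimensional linear time-invariant model with steady state \eqref{ss};
\item the network \eqref{net}, if each actuator is an exponentially stable finite dimensional linear time-invariant system with unit static gain, possibly preceded by a constant dead time.
\end{enumerate}
Without dead times, $\rho(0)$ can be taken proportional to the distance from the initial state to the steady state of $p^C(0)$.
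\end{lem}

\begin{proof}
Call a signal transient if its norm is bounded by a solution of $\dot\rho'=-b'\rho'+a'|\dot p^C|$ with fixed $a',b'>0$. Consider a stable linear system with input $p^C+\delta$, where $\delta$ is transient with bound $\rho'$. Let $y$ be the distance, in a quadratic Lyapunov norm, from its state to the steady state of the current $p^C$. Then
\[
\dot y\le-cy+K(|\dot p^C|+\rho').
\]
Hence $\tilde y=y+(2K/b')\rho'$ satisfies $\dot{\tilde y}\le-\min\{c,b'/2\}\tilde y+K'|\dot p^C|$. So the deviation of any linear output from its steady value is transient. Taking $\delta=0$ proves item 1.

For a dead time $t_d$ with a continuous initial history,
\[
|p^C_i(t-t_d)-p^C_i(t)|\le e^{t_d-t}\Big(\max_{[-t_d,0]}|p^C_i-p^C_i(0)|+\int_0^te^{t'}|\dot p^C(t')|\,dt'\Big),
\]
so this difference is transient. By the first paragraph $p^M-p^C$ is transient, and we take it as $\delta$ for \eqref{net}.

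It remains to check that \eqref{net}, with the load frequencies eliminated, is stable. With zero input the energy $\frac12\omega^TM\omega+\frac12p^TB^{-1}p$ has derivative $-\omega^TD\omega$. If $\omega\equiv0$, then $Cp=0$, and $p\in\range BC^T$ gives $p=0$. LaSalle's principle applies. The claim on $\rho(0)$ follows from the construction.
\end{proof}

Item 2 includes the model of \cite{KBD}, reheat turbines and non-minimum phase hydro turbines. Item 1 admits stable linearized generators of higher order, with any droop counted in $D$.

\subsection{Control aims}
Control limits form a nonempty bounded box $X=\prod_iX_i$, where $X_i=[\underline p^C_i,\overline p^C_i]$. A bus without control has $X_i=\{0\}$. Line limits $\underline p_l\le p_l\le\overline p_l$, imposed on any set of lines, and inter-area schedules $Sp=\psi$ are written together as $Ap\in Y$. Here $Y$ is a nonempty bounded box. The cost is $f(x)=\sum_if_i(x_i)$, where each $f_i:\mathbb R\to\mathbb R$ is strongly convex with Lipschitz derivative.

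The command must stay in $X$ at all times. Its limit must achieve the following aims, in this order:
\begin{enumerate}
\item smallest frequency deviation, $\mathcal X_1=\argmin_{x\in X}|\omega^s(x)|$;
\item smallest flow violation, $\mathcal X_2=\argmin_{x\in\mathcal X_1}\dist(Ap^s(x),Y)$;
\item smallest cost, $x^*=\argmin_{x\in\mathcal X_2}f(x)$.
\end{enumerate}
Both sets are nonempty, compact and convex, so $x^*$ exists and is unique. Put $\omega^*=\omega^s(x^*)$ and $p^*=p^s(x^*)$. In the feasible case $\omega^*=0$ and $Ap^*\in Y$, and for quadratic costs $x^*$ is the optimum of \cite{KBD}.

The function $\omega^s$ is increasing in $\one^Tx$. It therefore equals $\omega^*$ on all of $\mathcal X_1$, and
\begin{equation}\label{corner}
\omega^*>0\ \Rightarrow\ \mathcal X_1=\{\underline p^C\},\qquad
\omega^*<0\ \Rightarrow\ \mathcal X_1=\{\overline p^C\}.
\end{equation}

\section{Idea of control}

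\subsection{Disturbance estimation}
The estimate in \cite{KBD} is obtained from the swing equation, with $p^M$ replaced by the output $\tilde p^M$ of a turbine model. Lemma 4.6 of that paper asserts stability with no restriction on the time constants of the model. Some restriction is necessary.

\begin{example}\label{ex}
Apply the control of \cite{KBD} to two identical generators joined by a line. Take unit cost weights, zero disturbance, inactive limits, $T^M=T^G=10$ and model constants $\tilde T^M=\tilde T^G=1$. If the two buses start in equal states, they remain in equal states and all flows vanish. Near the equilibrium the control is then $p^C=u$, $\dot u=-u-p^M+\tilde p^M$. The characteristic polynomial is
\[
\big((1+s)^3-1\big)(1+10s)^2+(1+s)^2=100s^5+320s^4+361s^3+64s^2+5s+1.
\]
The first column of its Routh table is $100,\ 320,\ 341,\ 59.60\ldots,\ -1.03\ldots,\ 1$. Two roots have positive real part, so the equilibrium is unstable.
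\end{example}

We use instead a signal that contains no parameters,
\[
q=Cp-p^C.
\]
It estimates $q^*=p^D-\omega^*D\one$, the part of the disturbance that damping does not absorb at the optimum. Put
\[
e=p^C-x^*,\qquad \sigma=\one^Te.
\]
By \eqref{ss}, $\omega^s(p^C)=\omega^*+\sigma/\one^TD\one$ and $q-q^*=C(p-p^s(p^C))-(\omega^s(p^C)-\omega^*)D\one$. Hence
\begin{equation}\label{qerr}
|q-q^*|\le K(|\sigma|+\rho).
\end{equation}
Thus the unknown damping causes a static error only through the scalar $\sigma$.

\subsection{Frequency control with control limits}
To remove $\sigma$, each bus uses the signal
\begin{equation}\label{g}
g_i=[p^C_i-k_i\omega_i]_{X_i}-p^C_i,\qquad k_i>0.
\end{equation}
Let $g^s$ be the same expression with every $\omega_i$ replaced by $\omega^s(p^C)$. By \eqref{rho}, $|g-g^s|\le K\rho$.

\begin{lem}\label{freq}
For $p^C\in X$ we have $c|\sigma|\le|g^s|\le K|\sigma|$. If $\sigma\ge0$, then $g^s\le0$ and $\sum_{e_i>0}g^s_i\le-c\sigma$. If $\sigma\le0$, then $g^s\ge0$ and $\sum_{e_i<0}g^s_i\ge c|\sigma|$.
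\end{lem}

\begin{proof}
If $\sigma=0$, then $p^C\in\mathcal X_1$, and $g^s=0$ by \eqref{corner}. Let $\sigma>0$; the other case is symmetric. Then $x^*\ne\overline p^C$, so $\omega^*\ge0$ and $\omega^s(p^C)\ge\sigma/\one^TD\one$. Therefore
\[
g^s_i=-\min\{k_i\omega^s(p^C),\ p^C_i-\underline p^C_i\}\le0.
\]
Since $p^C_i-\underline p^C_i\ge e_i$ and $\sum_ie_i^+\ge\sigma$,
\[
\sum_{e_i>0}|g^s_i|\ge\min\{\omega^s(p^C)\min_ik_i,\ \sigma\}\ge c\sigma.
\]
For the upper bound, if $\omega^*=0$, then $|g^s_i|\le k_i\sigma/\one^TD\one$. If $\omega^*>0$, then $x^*=\underline p^C$ and $\sum_i|g^s_i|\le\sigma$.
\end{proof}

\subsection{Infeasible case with line and inter-area limits}
By \eqref{ss}, the conditions $x\in\mathcal X_1$, $\chi=p^s(x)$ hold if and only if, for some $\eta$,
\begin{equation}\label{bal}
x\in X,\qquad C\chi-x=q^*,\qquad BC^T\eta-\chi=0.
\end{equation}
Let $v^*$ be the element of least norm in the compact convex set $Ap^s(\mathcal X_1)-Y$. Then $\mathcal X_2=\{x\in\mathcal X_1:Ap^s(x)-v^*\in Y\}$, and $Ap^s(x)-[Ap^s(x)]_Y=v^*$ on $\mathcal X_2$. Aims 2 and 3 become
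\begin{align}
&\min\ \tfrac12\dist(A\chi,Y)^2\quad\text{subject to \eqref{bal}},\label{P1}\\
&\min\ f(x)\quad\text{subject to \eqref{bal} and }A\chi-v^*\in Y.\label{P2}
\end{align}
Both problems have solutions for every disturbance. They are solved simultaneously by two blocks, and the first passes its estimate of $v^*$ to the second.

Each block has a state $z=(\xi,\lambda)$, where $\xi=(x,\chi,\eta)$ and $\lambda=(u,\zeta,\mu)$. Define
\begin{gather*}
H\xi=(C\chi-x,\ BC^T\eta-\chi,\ A\chi),\\
\Phi_1(\xi)=\iota_X(x),\qquad \Psi_1(\lambda)=h_Y(\mu)+\tfrac12|\mu|^2,\\
\Phi_2(\xi)=\iota_X(x)+f(x),\qquad \Psi_2(\lambda)=h_Y(\mu).
\end{gather*}
Let $\Gamma$ and $\Lambda$ be diagonal, with $\Gamma_{kk}=1+\sum_l|H_{lk}|$ and $\Lambda_{ll}=1+\sum_k|H_{lk}|$. For an input $w$, block $j$ computes
\begin{subequations}\label{step}
\begin{align}
\hat\xi&=\argmin_{\xi'}\Big\{\Phi_j(\xi')+\lambda^TH\xi'+\tfrac12(\xi'-\xi)^T\Gamma(\xi'-\xi)\Big\},\\
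\hat\lambda&=\argmin_{\lambda'}\Big\{\Psi_j(\lambda')-\big(H(2\hat\xi-\xi)-w\big)^T\lambda'+\tfrac12(\lambda'-\lambda)^T\Lambda(\lambda'-\lambda)\Big\}.
\end{align}
\end{subequations}
Put $F_j(z,w)=z-\hat z$. The minimizations split into scalar proximal maps, so $F_j$ is globally Lipschitz. The map $F_1$ is piecewise affine, and so is $F_2$ when $f$ is quadratic.

\subsection{Choice of time constants}
Bus $i$ has an adaptive parameter $\tau_i$. It integrates $g_i$ with time constant $\sqrt{\tau_i}$, follows the second block with time constant $\tau_i$, and remembers its past residuals with time constant $\tau_i^2$. For large $\tau_i$ these three scales separate. The parameter is driven upwards while the present residual is significant compared with the remembered ones. Averaging with neighbours keeps the parameters of different buses comparable.

\section{Control}
Let $z^{(1)},z^{(2)}$ be the states of the blocks, and let $p^R=\hat x^{(2)}\in X$ be the output of the second block. With $g_i$ from \eqref{g}, the local residual is $r_i=|g_i|+|p^R_i-p^C_i|$. The control is
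\begin{subequations}\label{cnt}
\begin{align}
\dot z^{(1)}&=-F_1(z^{(1)},w_1),\qquad w_1=(q,0,0),\\
\dot z^{(2)}&=-F_2(z^{(2)},w_2),\qquad w_2=(q,0,\mu^{(1)}),\\
\dot p^C_i&=\frac{g_i}{\sqrt{\tau_i}}+\frac{p^R_i-p^C_i}{\tau_i},\label{cp}\\
\dot\nu_i&=r_i-\frac{\nu_i}{\tau_i^2},\label{cnu}\\
\dot\tau_i&=\gamma\,\frac{r_i}{r_i+\nu_i}-(CC^T\tau)_i.\label{ctau}
\end{align}
\end{subequations}
An initial state is admissible if $p^C(0)\in X$, $\tau(0)>0$ and $\nu(0)>0$. The other variables are arbitrary.

The matrix
\[
P=\begin{pmatrix}\Gamma&-H^T\\-H&\Lambda\end{pmatrix}
\]
is strictly diagonally dominant, hence positive definite. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are its inner product and norm. Put $w_1^*=(q^*,0,0)$ and $w_2^*=(q^*,0,v^*)$. Let $Z_j$ be the zero set of $F_j(\cdot,w_j^*)$, and let $d_j$ be the $\|\cdot\|$-distance from $z^{(j)}$ to $Z_j$. Finally, let
\begin{align*}
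E(t)&=|p^C(t)-x^*|+|\omega(t)-\omega^*\one|+|p(t)-p^*|,\\
E_0&=|p^C(0)-x^*|+\rho(0)+d_1(0)+d_2(0)+|\nu(0)|.
\end{align*}

\begin{theorem}\label{main}
Let the plant satisfy Assumption \ref{as}, and let the limits and costs be as in Section 2.3. Take any constant disturbance, any $k_i>0$ and $\gamma>0$, and any admissible initial state. Every closed-loop solution on $[0,\infty)$ has the following properties.
\begin{enumerate}
\item $p^C(t)\in X$ for all $t$.
\item $E(t)\le K'e^{-\alpha t}$ for some $K',\alpha>0$ that may depend on the solution. Each $z^{(j)}$ converges exponentially to a point of $Z_j$, $\nu$ tends to zero, and all $\tau_i$ tend to a common finite limit.
\item $E(t)\le KE_0$ for all $t$. Here $K$ may depend on $\gamma$ and $\tau(0)$, but not on the rest of the initial state.
\end{enumerate}
The same holds without adaptation ($\gamma=0$) if the $\tau_i(0)$ are equal and at least $\tau_*$. The threshold $\tau_*$ depends on the plant, limits, costs, disturbance and $k_i$, but not on the initial state. For the plants of Lemma \ref{plants}, the solution exists on $[0,\infty)$ and is unique.
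\end{theorem}

\subsection{Stability proof}
We first show that the blocks tolerate errors in $q$. This gives a Lyapunov function for large $\tau$, which prevents $\tau$ from diverging. Boundedness of $\tau$ then forces exponential decay. Write $\bar\tau=\one^T\tau/n$ and $r=\sum_ir_i$.

\begin{lem}\label{basic}
Along a solution, $p^C\in X$, $\nu>0$ and $\tau_i\ge\min_k\tau_k(0)$. Moreover
\begin{equation}\label{mean}
\dot{\bar\tau}=\frac\gamma n\sum_i\frac{r_i}{r_i+\nu_i}\ge0,\qquad |\tau-\bar\tau\one|\le\Delta,
\end{equation}
where $\Delta$ depends only on the graph, $\gamma$ and $\tau(0)$. For the plants of Lemma \ref{plants}, the solution is unique and global.
\end{lem}

\begin{proof}
Both terms of \eqref{cp} point from $p^C_i$ towards a point of $X_i$, so $X$ is invariant. The matrix $e^{-CC^Tt}$ is stochastic, and the input of \eqref{ctau} lies in $[0,\gamma]^n$. This gives the lower bound on $\tau_i$. Then \eqref{cnu} gives $\nu_i(t)\ge\nu_i(0)\exp(-t/\min_k\tau_k(0)^2)$.

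Summing \eqref{ctau} gives $\dot{\bar\tau}$. The graph is connected, so $\tau-\bar\tau\one$ solves an exponentially stable linear system on $\one^\perp$ with bounded input. This gives $\Delta$.

For the plants of Lemma \ref{plants}, the closed loop is an ordinary or retarded differential equation that is locally Lipschitz for $\tau,\nu>0$. By the bounds above, the solution does not reach the boundary of this region in finite time, and the right hand side grows at most linearly along it.
\end{proof}

\begin{lem}\label{eq}
For a fixed input $w$, the map $F=F_j(\cdot,w)$ satisfies
\begin{equation}\label{coco}
\langle F(z)-F(z'),z-z'\rangle\ge\|F(z)-F(z')\|^2+c(j-1)|\hat x-\hat x'|^2.
\end{equation}
The sets $Z_j$ are nonempty, closed and convex. On $Z_1$ we have $\mu=v^*$, and on $Z_2$ we have $x=\hat x=x^*$.
\end{lem}

\begin{proof}
The optimality conditions of \eqref{step} read
\[
PF(z)\in\big(\partial\Phi_j(\hat\xi)+H^T\hat\lambda,\ \ \partial\Psi_j(\hat\lambda)-H\hat\xi+w\big).
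\]
The right hand side is monotone in $\hat z$, and $\Phi_2$ is strongly convex in $x$. Thus $\langle F(z)-F(z'),\hat z-\hat z'\rangle\ge c(j-1)|\hat x-\hat x'|^2$, which is \eqref{coco}. In particular $z\mapsto\hat z$ is nonexpansive, so its set of fixed points is closed and convex.

A point belongs to $Z_j$ exactly when $0\in\partial\Phi_j(\xi)+H^T\lambda$ and $H\xi-w_j^*\in\partial\Psi_j(\lambda)$. The second inclusion consists of the equations in \eqref{bal} and
\[
\mu=A\chi-[A\chi]_Y\quad(j=1),\qquad \mu\in N_Y(A\chi-v^*)\quad(j=2).
\]
The two inclusions are therefore the KKT conditions of \eqref{P1} or \eqref{P2}. These problems have solutions, differentiable convex objectives and polyhedral constraints. So the KKT conditions are necessary and sufficient, and the remaining claims follow from Section 3.3.
\end{proof}

We use Robinson's theorem \cite{R} in the following form. If $F$ is continuous and piecewise affine with finitely many polyhedral pieces, and $F^{-1}(0)\ne\emptyset$, then there are $\delta,K>0$ such that $\dist(z,F^{-1}(0))\le K\|F(z)\|$ whenever $\|F(z)\|\le\delta$.

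\begin{lem}\label{one}
For $j=1,2$ we have $\dot d_j\le-c\min\{d_j,1\}+K|w_j-w_j^*|$.
\end{lem}

\begin{proof}
Write $F=F_j(\cdot,w_j^*)$, and let $d(z)$ be the distance to $Z_j$. We first show that
\begin{equation}\label{eb}
d(z)\le K\|F(z)\|\qquad\text{whenever }d(z)\le1.
\end{equation}
For piecewise affine $F$ this follows from Robinson's theorem, because $d\le\|F\|/\delta$ when $\|F\|>\delta$. This covers $j=1$.

For $j=2$, let $\tilde F$ be the piecewise affine map obtained by replacing $f$ with $\tilde f(x)=\nabla f(x^*)^Tx+\frac12|x-x^*|^2$. The gradients of $f$ and $\tilde f$ agree at $x^*$. So $x^*$ is also the unique minimizer of $\tilde f$ on $\mathcal X_2$, the KKT points coincide, and $\tilde F$ has zero set $Z_2$.

The vector $\hat x$ computed with $f$ solves the subproblem for $\tilde f$ perturbed by a linear term. The coefficient of this term is $\nabla f(\hat x)-\nabla\tilde f(\hat x)$, of norm at most $K|\hat x-x^*|$. Hence $\|\tilde F(z)-F(z)\|\le K|\hat x-x^*|$. Taking $z'$ in \eqref{coco} to be the nearest point of $Z_2$ gives $c|\hat x-x^*|^2\le\|F(z)\|d$. For $d\le1$ we obtain
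\[
d\le K\|\tilde F(z)\|\le K\|F(z)\|+K\sqrt{\|F(z)\|d},
\]
which implies \eqref{eb}.

Now let $d=d(z)>0$ be arbitrary, and let $z^*$ be the nearest point of $Z_j$. Put $\mathbf n=(z-z^*)/d$, $\ell=\min\{d,1\}$ and $z'=z^*+\ell\mathbf n$. Then $d(z')=\ell$. By \eqref{coco}, used twice, and by \eqref{eb},
\[
\langle F(z),\mathbf n\rangle\ge\langle F(z'),\mathbf n\rangle\ge\|F(z')\|^2/\ell\ge c\ell.
\]
Where $d_j>0$ we have $\dot d_j=-\langle F_j(z^{(j)},w_j),\mathbf n\rangle$. Since $F_j$ is Lipschitz in $w$, the lemma follows.
\end{proof}

The decay term in Lemma \ref{one} is bounded, while the signal $\mu^{(1)}$ passed between the blocks has no a priori bound. The next proof handles this by comparing the first block with a linear system.

\begin{lem}\label{two}
There is a Lipschitz function $J$ of $(z^{(1)},z^{(2)})$ with $d_1+d_2\le J\le K(d_1+d_2)$ such that, with $\bar J=\min\{J,1\}$,
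\begin{equation}\label{J}
|p^R-x^*|\le K\bar J,\qquad \dot J\le-c\bar J+K(|\sigma|+\rho).
\end{equation}
\end{lem}

\begin{proof}
Let $F_0$ be the map $F_1$ for the data $X=\{0\}$, $Y=\{0\}$, $w=0$. It is linear and satisfies \eqref{coco} with $j=1$. In \eqref{step}, the vector $\hat x$ lies in the bounded set $X$, and the subgradients of $h_Y$ lie in the bounded set $Y$. Therefore, for some $K_0$,
\[
\|F_1(z,w_1^*)-F_0z\|\le K_0\qquad\text{for all }z.
\]
On $\ker F_0$ the KKT conditions give $x=0$, $C\chi=0$, $\chi=BC^T\eta$ and $\mu=A\chi$. Hence $\chi=0$ and $\mu=0$ there. If $d_0$ is the distance from $z^{(1)}$ to $\ker F_0$, it follows that $|\mu^{(1)}|\le Kd_0$.

By linearity $\|F_0z\|\ge cd_0$. Let $\mathbf n$ be the unit vector from the nearest point of $\ker F_0$ to $z$. Then \eqref{coco} gives $\langle F_0z,\mathbf n\rangle\ge\|F_0z\|^2/d_0\ge c_0d_0$ for some $c_0>0$. Consequently
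\[
\dot d_0\le-c_0d_0+K_0+K|q-q^*|.
\]
On $Z_1$ we also have $c_0d_0\le\|F_0z\|\le K_0$. So the $1$-Lipschitz function $G=(d_0-K_0/c_0)^+$ vanishes on $Z_1$, and
\[
G\le d_1,\qquad \dot G\le-c_0G+K|q-q^*|.
\]
The quantity $|\mu^{(1)}-v^*|$ is bounded both by $Kd_1$ and by $K(1+G)$. It is therefore at most $K(\min\{d_1,1\}+G)$. Lemma \ref{one} now gives
\begin{align*}
\dot d_1+\dot G&\le-c(\min\{d_1,1\}+G)+K|q-q^*|,\\
\dot d_2&\le-c\min\{d_2,1\}+K(\min\{d_1,1\}+G)+K|q-q^*|.
\end{align*}
Take $J=d_2+\beta_0(d_1+G)$ with a sufficiently large $\beta_0\ge1$, and use \eqref{qerr}. This proves the bound on $\dot J$. Finally, $p^R$ is a Lipschitz function of $z^{(2)}$ that equals $x^*$ on $Z_2$ and takes values in the bounded set $X$. This proves the first inequality in \eqref{J}.
\end{proof}

The error of the command is measured by
\[
V=\max\Big\{\sum_ie_i^+,\ \sum_ie_i^-\Big\}.
\]
Note that $|\sigma|\le V\le\sum_i|e_i|\le2V$. Lemma \ref{freq}, the bound $|g-g^s|\le K\rho$ and \eqref{J} imply
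\begin{equation}\label{res}
r\le K(V+\bar J+\rho),\qquad |\sigma|\le K(r+\rho),\qquad V\le r+K\bar J.
\end{equation}

\begin{lem}\label{slow}
There are $\beta,\tau_*\ge1$, independent of $\gamma\ge0$ and of the initial state, with the following property. Put $\kappa=\bar\tau^{-1/2}$ and
\[
L=V+\beta(\kappa^2J+\kappa\rho),\qquad Q=\kappa(|\sigma|+\rho)+\kappa^2(V+\bar J).
\]
On any time interval where $\bar\tau\ge\tau_*$ and $\bar\tau/2\le\tau_i\le2\bar\tau$ for all $i$,
\begin{equation}\label{L}
\dot L\le-cQ,\qquad |\dot p^C|\le KQ,\qquad \frac{\kappa^2L}{\beta(1+L)}\le Q\le2L.
\end{equation}
\end{lem}

\begin{proof}
Write \eqref{cp} as
\[
\dot e_i=\frac{g^s_i}{\sqrt{\tau_i}}-\frac{e_i}{\tau_i}+\frac{g_i-g^s_i}{\sqrt{\tau_i}}+\frac{p^R_i-x^*_i}{\tau_i}.
\]
By Lemma \ref{freq} and \eqref{J}, this gives $|\dot p^C|\le KQ$.

For almost all $t$ with $\sigma\ge0$ we have $V=\sum_ie_i^+$ and $\dot V=\sum_{e_i>0}\dot e_i$. By Lemma \ref{freq}, the first two terms of $\dot e_i$ contribute at most $-c\kappa|\sigma|-\kappa^2V/2$ to this sum. The other two contribute at most $K(\kappa\rho+\kappa^2\bar J)$. The case $\sigma\le0$ is symmetric. Together with \eqref{J} and \eqref{rho}, we get constants $c_1,K_1$ such that
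\begin{align*}
\dot V&\le-c_1(\kappa|\sigma|+\kappa^2V)+K_1(\kappa\rho+\kappa^2\bar J),\\
\dot J&\le-c_1\bar J+K_1(|\sigma|+\rho),\\
\dot\rho&\le-c_1\rho+K_1Q.
\end{align*}
Choose $\beta=1+K_1/c_1$. Since $\kappa$ is nonincreasing and $\kappa^2(|\sigma|+\rho)\le\kappa Q$,
\[
\dot L\le-c_1Q+2\beta K_1\kappa Q.
\]
So $\dot L\le-c_1Q/2$ with $\tau_*=\max\{1,(4\beta K_1/c_1)^2\}$.

The bound $Q\le2L$ follows from $\kappa\le1$ and $|\sigma|\le V$. Considering the cases $J\le1$ and $J>1$ shows that $\kappa^2J\le(1+L)\bar J$. This gives $\kappa^2L\le\beta(1+L)Q$.
\end{proof}

\begin{lem}\label{bdd}
The function $\bar\tau$ is bounded.
\end{lem}

\begin{proof}
Suppose that $\bar\tau\to\infty$. By \eqref{mean}, Lemma \ref{slow} applies on some interval $[t_0,\infty)$. There $L$ is nonincreasing. By \eqref{L}, there is $\varepsilon>0$ such that
\[
\dot L\le-\varepsilon\kappa^2L-cQ/2\qquad(t\ge t_0).
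\]
Since $\kappa\to0$, we can increase $t_0$ so that $\tau_i^{-2}\le4\kappa^4\le\varepsilon\kappa^2$ for $t\ge t_0$.

Put $\theta(t)=\exp\big(\varepsilon\int_{t_0}^t\kappa^2\,dt'\big)$. Then $\frac d{dt}(\theta L)\le-c\theta Q/2$, so $\int_{t_0}^\infty\theta Q\,dt<\infty$. By \eqref{cnu}, each $\theta\nu_i$ is nondecreasing, so $1/\nu_i\le\theta/\nu_i(t_0)$. By \eqref{res}, $\kappa^2r\le KQ$. Therefore
\[
\frac d{dt}\ln\bar\tau=\frac{\gamma\kappa^2}n\sum_i\frac{r_i}{r_i+\nu_i}\le\frac{\gamma K}{\min_i\nu_i(t_0)}\,\theta Q.
\]
The right hand side is integrable, which contradicts $\bar\tau\to\infty$.
\end{proof}

The limit of $\bar\tau$ may be smaller than $\tau_*$, so Lemma \ref{slow} does not yet give convergence. The next estimate holds for all values of $\bar\tau$. From here on, constants may depend on $\gamma$ and $\tau(0)$.

\begin{lem}\label{obs}
Let $\gamma>0$. There are $\beta_1,\beta_2\ge1$ such that $U=V+\beta_1J+\beta_2\rho+\sum_i\nu_i$ satisfies
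\begin{equation}\label{U}
\dot U\le-\Big(V+\bar J+\rho+\sum_i\frac{\nu_i}{\tau_i^2}\Big)+KU\dot{\bar\tau}.
\end{equation}
\end{lem}

\begin{proof}
The lower bound on $\tau_i$ gives $\sum_i|\dot p^C_i|\le Kr$. By \eqref{res}, \eqref{J} and \eqref{rho},
\begin{gather*}
\dot V\le Kr\le-V+K(r+\bar J),\\
\dot J\le-c\bar J+K(r+\rho),\qquad \dot\rho\le-b\rho+Kr.
\end{gather*}
Choose first $\beta_1$ and then $\beta_2$ sufficiently large, and add \eqref{cnu}. This gives \eqref{U} with $Kr$ in place of the last term. By \eqref{mean} and \eqref{res},
\[
r=\sum_i\frac{r_i}{r_i+\nu_i}(r_i+\nu_i)\le\frac n\gamma\,\dot{\bar\tau}\Big(r+\sum_i\nu_i\Big)\le KU\dot{\bar\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Item 1, existence and uniqueness are in Lemma \ref{basic}. By \eqref{ss} and \eqref{rho}, $E\le K(V+\rho)$. Let $\gamma>0$.

\emph{Item 2.} Inequality \eqref{U} gives
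\begin{equation}\label{gr}
U(t)\le U(0)\,e^{K(\bar\tau(t)-\bar\tau(0))}.
\end{equation}
By Lemma \ref{bdd}, $U$ and all $\tau_i$ are bounded. Since $\bar J\ge J/(1+U)$, the bracket in \eqref{U} is at least $\alpha U$ for some $\alpha>0$. Hence
\[
U(t)\le U(0)\,e^{K(\bar\tau(\infty)-\bar\tau(0))}e^{-\alpha t}.
\]
So $E$, $\nu$, $d_1$ and $d_2$ decay exponentially. By \eqref{qerr}, so does $|\dot z^{(j)}|\le K(d_1+d_2+|q-q^*|)$. Thus $z^{(j)}$ converges exponentially to a point of $Z_j$. The input of \eqref{ctau} is integrable because $\bar\tau$ is bounded. Therefore $\tau-\bar\tau\one\to0$, and $\tau_i\to\bar\tau(\infty)$.

\emph{Item 3.} Let $t_0\in[0,\infty]$ be the first time at which $\bar\tau\ge\max\{\tau_*,2\Delta\}$. Up to $t_0$, inequality \eqref{gr} gives $U\le KU(0)\le KE_0$. If $t_0$ is finite, Lemma \ref{slow} applies from $t_0$ on, and
\[
V\le L\le L(t_0)\le\beta U(t_0)\le KE_0,\qquad |\dot p^C|\le KL\le KE_0.
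\]
By \eqref{rho}, $\rho\le\max\{\rho(t_0),\frac ab\sup_{t\ge t_0}|\dot p^C|\}\le KE_0$. Thus $E\le KE_0$.

Finally, let $\gamma=0$ and let the $\tau_i(0)$ be equal and at least $\tau_*$. Then $\tau$ is constant, and \eqref{L} gives
\[
\dot L\le-\frac{c\kappa^2}{\beta(1+L(0))}L.
\]
So $V$, $J$ and $\rho$ decay exponentially. By \eqref{res} and \eqref{cnu}, so do $r$ and $\nu$. Items 2 and 3 follow as above, with $t_0=0$.
\end{proof}

\subsection{Communication constraints}
Bus $i$ measures its frequency and its net outflow $(Cp)_i$. No derivative of frequency is used. Each block multiplies once by $H^T$ and once by $H$. These products couple a bus with its incident lines, and an inter-area multiplier with the lines of its interface. The entries of $\Gamma$ and $\Lambda$ are computed from the same local data. Equation \eqref{ctau} involves only neighbours, and $f_i$ and $X_i$ are used only at bus $i$. The communication graph is therefore the same as in \cite{KBD}.

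\section{Conclusion}
On a stable linearized network with known line parameters and actuators of unit static gain, the control \eqref{cnt} meets the aims of unified control without a dynamic model and without a condition on its gains. Under the assumptions of Theorem \ref{main}, it converges exponentially after every constant disturbance. If the aims conflict, it satisfies them exactly in their order of priority.

The theorem gives no uniform convergence rate and does not compare transient speed with that of an accurately tuned model based controller. No simulations are reported. Measurements are assumed exact. Since $\bar\tau$ never decreases, persistent noise may slow the adaptive control down. Nonlinear line flows are not covered.

\end{document}
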